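# Raise and Rotate: Exact Random TSP with Linearly Many Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

FloydNet is tested on Traveling Salesman instances with up to $n=200$ cities and independent edge weights uniform in $\{1,\dots,B\}$, where $B=100$. We ask whether letting $B$ grow in proportion to $n$ is enough to keep this problem hard on average. It is not. For every $B\le n/20000$, we give a randomized algorithm that always returns an optimal tour and runs in polynomial expected time. The best earlier result we know, due to Frieze (1987), requires $B=o(n/\log\log n)$ and holds only with high probability. We also show that, with high probability, the exact optimal length is a sum of terms computed by $O(\log n)$ rounds of local message passing. Finally, we prove that the 2-factor relaxation stops being almost surely tight when $B$ becomes linear in $n$. Our constant does not reach the ratio $B/n$ used in the benchmark itself.

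## 1 Introduction

Random instances of NP-hard problems are a common test of learned reasoning. Worst-case hardness, however, says little about the distribution on which a model is evaluated.

FloydNet (Yu et al., 2026) offers a concrete case. It replaces local message passing with a global all-pairs update, and it finds optimal tours on 99.8% of its non-metric test instances. These instances have a distinctive feature: the number of possible weights is comparable to the number of cities.

When $B$ is much smaller than $n/\log n$, the weight-1 edges almost surely contain a tour. When $B=\Theta(n)$, they form a graph of constant average degree, and a constant fraction of the cities have no such edge. The tour must then use linearly many heavier edges, and those edges compete for endpoints. Can this competition be resolved exactly and efficiently, and how much of it is global?

Our contributions, all for $B\le n/20000$, are:

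1. We give an exact algorithm with expected running time $O(n^5)$. Its main idea is to use a failed rotation search as a dual update, as in the Hungarian method.
2. We prove an exact local formula for the optimal length.
3. We show that the optimum almost surely equals the fractional 2-factor bound if $B=o(n)$. In the linear regime it exceeds even the integral 2-factor bound with probability bounded away from zero.

## 2 The Raise-and-Rotate Algorithm

The algorithm maintains a lower bound and searches for a tour that attains it. A failed search identifies cities whose prices should rise.

### 2.1 Setting and Notation

Let $V$ be a set of $n$ cities. Each unordered pair $e$ has an independent weight $w_e$, uniform in $\{1,\dots,B\}$. Let $\mathrm{OPT}$ be the minimum weight of a tour. Throughout,
$$\lambda=\frac{n}{2B}\ge 10^4 .$$

The algorithm draws one fair bit $b_e$ per edge and sets
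$$x_e=2(w_e-1)+b_e .$$
The $x_e$ are independent and uniform in $\{0,\dots,2B-1\}$, so each value has probability $\lambda/n$. Every other choice follows a fixed order. A function applied to a set denotes its sum over that set.

### 2.2 States and the Lower Bound

A **state** is a pair $(\ell,Y)$, with levels $\ell:V\to\mathbb Z_{\ge0}$ and $Y\subseteq V$, such that
$$\ell_z=0\quad\text{and}\quad x_{vz}\ge \ell_v\qquad\text{for all } z\notin Y,\ v\ne z. \tag{1}$$
It is **small** if $\ell(V)\le n/200$ and $|Y|\le n/20$.

Define prices and reduced costs by
$$t_v=\lfloor \ell_v/2\rfloor,\qquad r_{vz}=w_{vz}-1-t_v-t_z .$$
Let $W$ be the graph of edges $vz$ with $x_{vz}<\ell_v+\ell_z$. Every edge with negative reduced cost lies in $W$, and every edge of $W$ lies inside $Y$ (Lemma 1).

A linear forest is a union of vertex-disjoint paths. Among linear forests made of edges with $r_e<0$, let $\Phi$ minimize $r(\Phi)$. Cities that $\Phi$ does not touch count as one-vertex paths of $\Phi$. The lower bound is
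$$L=n+2t(V)+r(\Phi). \tag{2}$$

We compute $\Phi$ separately on each component $U$ of $W$. Find a cheapest Hamilton path on $U$ under the costs $\min(r_e,0)$, and keep its negative edges. The subset recursion of Held and Karp (1962) does this in time $O(|U|^2 2^{|U|})$.

### 2.3 Rotate: Searching for a Tight Tour

Draw an **arc** $v\to z$ if $z\notin Y$, $z\ne v$ and $x_{vz}=\ell_v$. Every arc has reduced cost zero. Let $N(A)$ be the set of heads of arcs with tail in $A$; it may intersect $A$. A nonempty set $A$ is **blocking** if
$$|A|\le n/10\quad\text{and}\quad |N(A)|\le3|A|.$$

A path or cycle is **admissible** if it contains every path of $\Phi$ that it meets, and all its other edges have reduced cost zero. An admissible tour has weight $L$.

Let $P=v_0\dots v_k$ have fixed end $v_0$ and free end $v_k$. An arc $v_k\to v_i$ with $i\le k-2$ gives the **rotation**
$$v_0\dots v_i\,v_k\,v_{k-1}\dots v_{i+1}.$$
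Start by storing $P$. Apply all rotations to each stored path, and store a result only when its free end is new. The free ends of the stored paths form the **end set**.

The procedure `Rotate` takes a small state. It starts with a one-vertex path $P$ outside $Y$ and repeats the following stage.

1. **Explore.** Fix one end of $P$ and compute the end set $A$. For each $a\in A$, take its stored path, fix the end $a$, and compute the end set $A_a$.
2. **Extend.** If the free end of any stored path has an arc to a city outside $P$, append that city and begin the next stage.
3. **Block.** If any of these end sets has size at most $n/10$, return it.
4. **Close.** Scan the pairs $ab$ with $a\in A\setminus Y$ and $b\in A_a\setminus Y$, stopping at the first with $w_{ab}=1$. Abort if there is none. Otherwise close the stored path from $a$ to $b$ into a cycle $C$. If $C$ is a tour, return it.
5. **Reopen.** Let $A'$ be the set of cities outside $C$ with degree at most one in $\Phi$.
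   - If there is an arc $v\to z$ from $A'$ to $C$, delete an edge of $C$ at $z$. Attach $vz$ and the path of $\Phi$ containing $v$, and begin the next stage.
   - Otherwise return $A'$ if $|A'|\le n/10$, and abort if not.

Any set returned is blocking (Lemma 3).

### 2.4 Raise: Repairing the State

Join two cities of a set $A$ when they have arcs to a common head. Call $A$ **linked** if the resulting graph is connected. Different components of this graph have disjoint sets of heads, so every blocking set has a component that is both linked and blocking.

For a linked set $A$ with $|N(A)|\le9|A|$, the operation `Raise` simultaneously sets
$$Y\leftarrow Y\cup A\cup N(A),\qquad \ell_v\leftarrow\ell_v+1\quad(v\in A).$$
A state is **reachable** if it arises from $(0,\emptyset)$ by such operations.

### 2.5 The Full Algorithm and Its Local Form

**Full algorithm.** Start from $(0,\emptyset)$. Compute $\Phi$ and call `Rotate`. If it returns a tour, output that tour. If it returns a set, raise a linked blocking subset and repeat. If `Rotate` aborts, or $\ell(V)$ exceeds $n/200$, solve the whole instance by the Held–Karp recursion.

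**Local process.** Start from $(0,\emptyset)$. In each round, list the cities with at most nine outgoing arcs, and raise each of them as a singleton. Stop when the list is empty. Raising one city cannot create arcs at another. The outcome of a round does not depend on the order of the raises, so they can be done in parallel.

## 3 Theoretical Analysis

**Theorem 1** (Polynomial Expected Time)**.** *The full algorithm always outputs an optimal tour. For $1\le B\le n/20000$, its expected running time, over the weights and the bits $b_e$, is $O(n^5)$.*

*Proof Sketch.* A component of $W$ with total level $m$ has at most $10m$ cities, so it takes about $2^{10m}$ steps to solve. Its levels certify that many light edges are missing, which makes the expected number of such components at most $ne^{-\lambda m/4}$. The global fallback has probability far below $2^{-n}$. (See Appendix C for the full proofs of all three theorems.) $\square$

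**Theorem 2** (The Optimal Length Is Local)**.** *Let $B\le n/20000$ and $M=\lceil 16(B/n)\ln n\rceil$. With probability at least $1-1/n$, the local process stops after at most $M$ rounds, in a small state where:*

- *each component of $W$ has at most $10M$ cities, total level at most $M$, and at most one cycle;*
- $\mathrm{OPT}=L$.

*On this event, $O(M)$ rounds of message passing along edges of weight at most $M+1$ give each city a number, and these numbers sum to $\mathrm{OPT}$.*

Here cities have identifiers and messages are unrestricted. The theorem concerns the length of the tour; constructing the tour still uses a global search.

*Proof Sketch.* When the process stops, each city has at least ten arcs. Raising a blocking set would then create a component with two independent cycles, which is unlikely. So `Rotate` returns a tour. $\square$

Let $\mathrm{LP}$ be the minimum of $\sum_e w_ef_e$ over edge values $f_e\in[0,1]$ that sum to 2 at each city. Let $F_2$ be the minimum over integral $f$. Then $\mathrm{LP}\le F_2\le\mathrm{OPT}$.

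**Theorem 3** (Threshold for the 2-Factor Bound)**.** *For $B\le n/20000$, both $\Pr(\mathrm{OPT}\ne\mathrm{LP})$ and $\mathbb E[\mathrm{OPT}-\mathrm{LP}]$ are at most $e^{-n/(10B)}$. If $n/B\to c\in(20000,\infty)$, then*
$$\liminf_{n\to\infty}\Pr(\mathrm{OPT}\ge F_2+2)>0 .$$

*Proof Sketch.* Only components containing a cycle contribute to the gap. In the linear regime, a weight-1 triangle with expensive exits appears with constant probability. $\square$

## 4 Related Work

### 4.1 Exact Algorithms for Random TSP

The closest result is that of Frieze (1987), who solves this model in polynomial time with high probability when $B=o(n/\log\log n)$. The plan of covering troublesome cities optimally and completing the tour with cheapest edges comes from that work. Theorem 1 reaches linear $B$ and also bounds the expected time.

For the asymmetric problem with integer weights, Frieze, Karp and Reed (1995) show that the assignment bound is almost surely tight when $B=o(n)$, and almost surely not tight when $B/n\to\infty$. Theorem 3 locates the onset of failure in the symmetric model.

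For continuous weights, Frieze (2004) bounds the gap between tours and 2-factors. D'Ambrosio (2026) gives polynomial expected time for the asymmetric problem, using a column-permutation symmetry that symmetric matrices lack. For arbitrary instances, Jabal Ameli et al. (2026) give a $2^{o(n)}$-time algorithm.

### 4.2 Rotations and Sparse Random Graphs

Rotations, and the neighborhood bound in Lemma 3, are due to Pósa (1976). Reserving random edges to close paths is standard. Expected-time algorithms for Hamiltonicity include those of Bollobás, Fenner and Frieze (1987), Alon and Krivelevich (2019), and Anastos (2022). From this line we take the idea of treating poorly expanding sets exhaustively and paying for the work with their rarity.

Anastos and Frieze (2021) and Alon and Anastos (2023) use peeling to obtain local descriptions of longest cycles and Hamiltonian completions. These are the unweighted precedents for Theorem 2.

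Raising prices on a set with few neighbors is the step of the Hungarian method (Kuhn, 1955). Our addition is to drive that step by Pósa's end sets. One quantity, the total level, then controls the size of each subproblem and the probability that it occurs.

## 5 Conclusion and Future Work

Scaling the weight range linearly with $n$ does not by itself make random TSP hard. For a small enough ratio, the problem is solvable in polynomial expected time and its optimal length is local, although subtour constraints already matter.

We have not optimized the constant, but the method needs a large average number of weight-1 edges per city. FloydNet's test instances have $1<n/B\le2$, and **we prove nothing at that ratio**. Our results also do not cover its subset filtered for unique optima. Whether every fixed ratio $B/n$ admits a polynomial-time algorithm remains open.

# Appendix

## A Deterministic Properties

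**Lemma 1.** *In any state, every edge with $r_e<0$ belongs to $W$, and every edge of $W$ has both ends in $Y$. If $Y\ne V$, then $\mathrm{OPT}\ge L$.*

*Proof.* If $r_{vz}<0$, then $\lfloor x_{vz}/2\rfloor\le t_v+t_z-1$. Hence $x_{vz}<2t_v+2t_z\le\ell_v+\ell_z$. If $z\notin Y$, then (1) gives $x_{vz}\ge\ell_v+\ell_z$, so $vz\notin W$.

Every tour $H$ satisfies $w(H)=n+2t(V)+r(H)$. Its negative edges lie inside $Y\neq V$, so they form a proper subgraph of $H$, which is a linear forest. Therefore $r(H)\ge r(\Phi)$. $\square$

**Lemma 2.** *`Raise` preserves (1). In a reachable state, every component $U\subseteq Y$ of $W$ satisfies $|U|\le10\,\ell(U)$. In particular, $|Y|\le10\,\ell(V)$.*

*Proof.* Let $v\in A$, and let $z$ lie outside the new $Y$. Before the raise, $x_{vz}\ge\ell_v$, and equality is impossible because $z\notin N(A)$. So the inequality survives the increase of $\ell_v$. All raised cities enter $Y$, and no other level changes. Thus (1) holds.

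The graph $W$ only grows. After $A$ is raised, each former arc from $A$ is an edge of $W$. Since $A$ was linked, the set $A\cup N(A)$ used in that raise stays inside one component from then on.

A component $U\subseteq Y$ is therefore a union of such sets. Each has at most $10|A|$ cities, and its raise contributed $|A|$ to $\ell(U)$. $\square$

**Lemma 3.** *On a small state with $\Phi$ given, `Rotate` runs in time $O(n^4)$. It returns an admissible tour, returns a blocking set, or aborts.*

*Proof.* Each edge deleted by a rotation or a reopening meets the head of an arc. That head lies outside $Y$, so the edge is not in $\Phi$. Each added edge either belongs to $\Phi$ or has reduced cost zero. New cities enter as whole paths of $\Phi$. Hence admissibility is preserved.

Suppose Step 3 is reached. Let $A$ be any of the end sets, obtained from a path $Q$. We claim that each $z\in N(A)$ either belongs to $A$ or has a neighbor on $Q$ that does. This gives $|N(A)|\le3|A|$.

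Let $a\to z$ be an arc with $a\in A$, and let $Q_a$ be the path stored for $a$. Step 2 did not apply, so $z$ lies on $Q$. Suppose that neither $z$ nor any of its $Q$-neighbors lies in $A$.

Every edge deleted on the way from $Q$ to $Q_a$ has an end in $A$. So all edges of $Q$ at $z$ survive. The city $z$ is an interior vertex of $Q$ or its fixed end, so it has the same neighbors on both paths. Its successor on $Q_a$ is either $a$ or the free end produced by rotating with $a\to z$. In both cases the successor lies in $A$, a contradiction.

If Step 5 finds no arc, every head of an arc from $A'$ lies outside both $C$ and $Y$. Such a city has degree zero in $\Phi$, so $N(A')\subseteq A'$. Also $A'\ne\emptyset$, because $C$ misses some path of $\Phi$. Thus any set returned is blocking.

One end set takes $O(n^2)$ time, so one stage takes $O(n^3)$. Each stage except the last lengthens $P$, so there are at most $n$ stages. $\square$

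## B Probabilistic Estimates

The states visited by the algorithm depend on the weights. We handle this by counting over all possible states and components.

**Definition 1** (Cluster)**.** *A cluster of mass $m\ge1$ is a set $U\subseteq V$ with levels $\ell:U\to\mathbb Z_{\ge0}$ such that:*

1. *$\ell(U)=m$ and $|U|\le\min(10m,\,n/2)$;*
2. *the edges $vz$ inside $U$ with $x_{vz}<\ell_v+\ell_z$, called its edges, connect $U$;*
3. *$x_{vz}\ge\ell_v$ for all $v\in U$ and $z\notin U$.*

By Lemma 2, in any reachable state with $|Y|\le n/2$, each component of $W$ inside $Y$ is a cluster.

**Lemma 4.** *For $j\in\{0,1,2\}$, the expected number of clusters of mass $m$ with at least $|U|-1+j$ edges is at most $n^{1-j}e^{-\lambda m/4}$.*

*Proof.* Fix $s=|U|$. There are at most $n^s/s!$ choices of $U$ and at most $2^{s+m}$ choices of $\ell$.

A pair $vz$ is an edge with probability at most
$$(\ell_v+\ell_z)\frac\lambda n\le(1+\ell_v)(1+\ell_z)\frac\lambda n .$$
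The weighted Cayley formula states that
$$\sum_T\prod_{vz\in T}a_va_z=\Big(\prod_v a_v\Big)\Big(\sum_va_v\Big)^{s-2},$$
where $T$ ranges over the spanning trees on $U$. Taking $a_v=1+\ell_v$, the expected number of spanning trees is at most $(\lambda/n)^{s-1}e^m(s+m)^{s-2}$. Each additional edge contributes a factor of at most $s^2m\lambda/n$.

Condition 3 concerns different pairs, so it is independent of these edges. Its probability is at most $\exp(-m(n-s)\lambda/n)\le e^{-\lambda m/2}$.

Multiply these bounds and use $(s+m)^{s-2}/s!\le e^{s+m}$. The contribution of size $s$ is at most
$$n^{1-j}\,\lambda^{s+1}\,2^{s+m}\,e^{s+2m}\,(s^2m)^2\,e^{-\lambda m/2}.$$
Now sum over $s\le10m$ and use $10^5m^7\le10^{5m}$. The total is at most
$$n^{1-j}\big(10^5\,2^{11}e^{12}\lambda^{11}e^{-\lambda/2}\big)^m\le n^{1-j}\big(\lambda^{15}e^{-\lambda/2}\big)^m\le n^{1-j}e^{-\lambda m/4},$$
since $\lambda\ge10^4$. $\square$

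Let $\mathcal B$ be the event that at least one of the following holds:

- **(B1)** Some state has $n/200<\ell(V)\le n$ and $|Y|\le n/2$.
- **(B2)** Two disjoint sets, each of size at least $n/20$, have no edge with $x_e=0$ between them.
- **(B3)** On some small state, `Rotate` aborts in Step 4.

**Lemma 5.** *We have $\Pr(\mathcal B)\le e^{-\lambda n/4000}$. Outside $\mathcal B$, `Rotate` does not abort on any small state.*

*Proof.* There are at most $\binom{2n}{n}2^n\le8^n$ pairs $(\ell,Y)$ with $\ell(V)\le n$.

A fixed pair as in (B1) satisfies (1) with probability at most $e^{-\lambda\ell(V)/2}$. So (B1) has probability at most $8^ne^{-\lambda n/400}$. A union bound over the two sets gives probability at most $3^ne^{-\lambda n/400}$ for (B2).

For (B3), fix $(\ell,Y)$ satisfying the size bounds of a small state. Reveal $x_e$ for every edge meeting $Y$, and reveal which other edges have $x_e=0$. This determines whether (1) holds. If it does, it also determines $\Phi$ and all arcs.

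Each remaining edge independently has $x_e=1$ with probability $1/(2B-1)\ge\lambda/n$. The run learns more about these edges only through the tests in Step 4. Call a test *fresh* if it is the first test of one of these edges. Fresh tests are independent trials, each succeeding with probability at least $\lambda/n$.

Each stage has at most one successful test, so the run has at most $n$. In an aborting Step 4, all end sets have more than $n/10$ elements, while $|Y|\le n/20$. Hence at least $\frac12(n/20)^2=n^2/800$ distinct pairs have failed.

So among the first $\lceil n^2/800\rceil$ fresh trials, the number $X$ of successes is at most $n$. (For the estimate, extend the sequence by independent trials if the run stops early.) Markov's inequality gives
$$\Pr(X\le n)\le2^n\,\mathbb E\,2^{-X}\le2^ne^{-\lambda n/1600}.$$

Summing over $(\ell,Y)$ and adding the other two events,
$$\Pr(\mathcal B)\le3\cdot16^ne^{-\lambda n/1600}\le e^{-\lambda n/4000}.$$

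Finally, suppose Step 5 aborts. Then $A'$ and $C$ each have more than $n/10$ cities, since $C$ contains an end set. An edge with $x_e=0$ between $A'\setminus Y$ and $V(C)\setminus Y$ would be an arc from $A'$ to $C$. There is no such arc, so (B2) holds. $\square$

## C Proofs of the Main Theorems

### C.1 Proof of Theorem 1

By Lemma 2, `Rotate` is called only on small states. Any tour it returns has weight $L$ and is optimal by Lemma 1. The fallback is also exact.

Each iteration that continues increases $\ell(V)$, so there are at most $n$ iterations. Apart from the subset recursions, they take $O(n^5)$ time in total.

In any one iteration, the components inside $Y$ are distinct clusters. The recursions for $\Phi$ therefore take time $O(Z)$, where
$$Z=\sum_{\text{all clusters}}m^2\,2^{10m}$$
and $m$ is the mass of the cluster. Lemma 4 gives $\mathbb EZ=O(n)$. Over all iterations, these recursions take $O(n^2)$ expected time.

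If a raise takes $\ell(V)$ above $n/200$, the new state has $\ell(V)\le n$ and
$$|Y|\le n/20+4n/10<n/2 .$$
So (B1) holds. Together with Lemma 5, this shows that the fallback runs only on $\mathcal B$. Its expected cost is $O(n^22^ne^{-2.5n})=O(1)$. $\square$

### C.2 Proof of Theorem 2

Note that $M=\lceil8\ln n/\lambda\rceil$. Assume that $\mathcal B$ fails, that no cluster has mass above $M$, and that no cluster has more edges than cities. By Lemmas 4 and 5, these assumptions fail with probability at most
$$e^{-\lambda n/4000}+n\sum_{m>M}e^{-\lambda m/4}+\frac1n\sum_{m\ge1}e^{-\lambda m/4}\le\frac1n .$$

**Components.** Perform the singleton raises one at a time. The first state with $\ell(V)>n/200$ would satisfy (B1), so every state of the process is small. Its components inside $Y$ are clusters. This gives the bounds on size, total level and cycles.

**Number of rounds.** We show by induction that a city $v$ raised in round $\tau$ ends that round in a component of total level at least $\tau$. This is clear if $\tau=1$. It follows from the induction hypothesis if $v$ was also raised in round $\tau-1$.

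Otherwise $v$ had at least ten arcs at the start of round $\tau-1$, and it lost some arc $v\to z$ during that round. The city $z$ entered $Y$ through a raise in that round, so it ended the round in a component of total level at least $\tau-1$. Raising $v$ puts $vz$ in $W$ and adds one to the total level. This proves the claim, so no raise occurs after round $M$.

**Tightness.** Run `Rotate` on the final state. It does not abort. Suppose it returns a set, and raise a linked blocking subset $A$. The new state is reachable and has $|Y|\le n/2$.

Each city of $A$ had at least ten arcs, and one edge carries at most two arcs. So $A\cup N(A)$ has at most $4|A|$ cities and now spans a connected subgraph of $W$ with at least $5|A|$ edges. The component containing it is a cluster with more edges than cities, a contradiction. Thus `Rotate` returns a tour, and $\mathrm{OPT}=L$.

**Message passing.** All levels are at most $M$, so every arc and every edge of $W$ has weight at most $M+1$. Each round of the process takes a constant number of message rounds along such edges. In $O(M)$ further rounds, each city $v$ learns its component $U$. It outputs
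$$1+2t_v+\frac{r(\Phi[U])}{|U|}.$$
By (2), these numbers sum to $L$. $\square$

### C.3 Proof of Theorem 3

**Upper bound.** Outside $\mathcal B$, the full algorithm ends in a small reachable state with $\mathrm{OPT}=L$. For a component $U$ of $W$, let $E_U$ be its set of negative edges. Every feasible $f$ satisfies
$$\sum_ew_ef_e\ \ge\ n+2t(V)+\sum_U\sum_{e\in E_U}r_ef_e .$$

If $U$ is a tree, then $E_U$ is bipartite. By total unimodularity, the polytope of $f\in[0,1]^{E_U}$ with degrees at most 2 is integral. Its integer points are linear forests. So the inner sum is at least $r(\Phi[U])$.

If $U$ contains a cycle, use $r_{vz}\ge-t_v-t_z$. The inner sum is at least $-2t(U)\ge-\ell(U)$, while $r(\Phi[U])\le0$.

Hence $\mathrm{OPT}-\mathrm{LP}$ is at most the total mass of the clusters that contain a cycle. On $\mathcal B$ it is at most $nB\le n^2$. By Lemma 4 with $j=1$, and Lemma 5, both the expected gap and the probability of a nonzero gap are at most
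$$\sum_{m\ge1}me^{-\lambda m/4}+n^2e^{-\lambda n/4000}\le e^{-\lambda/5}=e^{-n/(10B)} .$$

**Lower bound.** Let $n/B\to c>20000$. For a triple $S\subset V$, run the local process on the instance $V\setminus S$, obtaining $t$ and $\Phi$. Call $S$ *good* if:

- the conclusions of Theorem 2 hold for $V\setminus S$;
- the three edges inside $S$ have weight 1;
- $w_{sz}\ge t_z+2$ for all $s\in S$ and $z\notin S$.

The first condition has probability $1-o(1)$. It implies $\sum_z(t_z+1)\le2n$ and, for large $n$, $t_z+1\le B/2$ for every $z$. The other two conditions concern edges independent of that run. Using $1-y\ge e^{-2y}$ on $[0,\frac12]$,
$$\Pr(S\text{ is good})\ge(1-o(1))\,B^{-3}e^{-12n/B}.$$

Thus the number $X$ of good triples has $\liminf\mathbb EX\ge c^3e^{-12c}/6$. Also, $X$ is at most the number of triangles in $G(n,1/B)$, whose second moment is bounded. So $\Pr(X>0)\ge(\mathbb EX)^2/\mathbb EX^2$ is bounded away from zero.

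Let $S$ be good, and extend $t$ by zero on $S$. The triangle on $S$, together with an optimal tour of $V\setminus S$, is a 2-factor. Hence
$$F_2\le n+2t(V)+r(\Phi).$$

Any tour of $V$ uses at least two edges leaving $S$, each with reduced cost at least 1. Its negative edges form a linear forest in $V\setminus S$. Therefore
$$\mathrm{OPT}\ge n+2t(V)+r(\Phi)+2\ge F_2+2. \qquad\square$$
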